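# Invariants from Bounded Proofs: The Exact Strength of All-Path Reachability Logic with Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what all-path reachability logic proves when its side conditions are derived from first-order axioms instead of being decided by an oracle for the configuration model. Fix finitely many axioms for the data and a finite, weakly well-defined, unconditional operational semantics. Let patterns quantify over auxiliary arrays indexed by numbers, and let $h(n)$ be the least number of ground instances needed to verify a given property on the complete paths of length $n$. The property is derivable iff elementary function arithmetic proves that $h(n)$ is always finite. If all true arithmetical facts about the indices are also available, it is derivable iff $h$ is bounded by a tower of exponentials of fixed height. The least height then equals the least number of quantifier blocks in an inductive invariant, up to an additive term depending only on the quantifier complexity of the input. Finally, every consistent finite theory that defines such arrays itself has a model over which the logic is relatively complete and whose theory is Turing equivalent to the halting problem. As a consequence, the converse of Cook's completeness theorem fails even up to elementary equivalence.

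## 1 Introduction

A language-independent verifier takes an operational semantics as input and proves properties of programs by executing them symbolically. For non-deterministic languages, the underlying proof system is the *all-path reachability logic* of Ştefănescu, Ciobâcă, Mereuta, Moore, Roşu and Şerbănuţă [20]. It derives rules $\varphi\Rightarrow^\forall\varphi'$, which say that every terminating execution from $\varphi$ passes through $\varphi'$. Seven of its eight proof rules organize symbolic execution. The eighth, Circularity, is its only means of reasoning about executions of unbounded length. The system is complete relative to an oracle for the configuration model, provided that this model includes arithmetic and a numbering of configurations.

However, this kind of completeness, which goes back to Cook [4], does not say how much work Circularity does. The completeness proof encodes the validity of the goal as a first-order sentence and submits that sentence to the oracle. An implementation has instead a list of axioms about the data and a prover that instantiates them, without induction. With these one can check the paths of length $0,1,2,\dots$, one length at a time. The question is when these infinitely many bounded proofs can be replaced by a single derivation. Here we answer it exactly, assuming that patterns may mention arrays.

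We start from an arbitrary finite set $\Gamma$ of data axioms and add auxiliary arrays, with no induction axioms (Section 2). For a finite, weakly well-defined, unconditional semantics and a rule $\mu$, we let $h(n)$ be the number of ground instances needed to exclude a counterexample of length $n$ (Section 3). This function mentions neither arrays nor invariants. We then replace the oracle in the proof system by first-order provability (Section 4). The main results are
$$\mu\text{ is derivable}\iff \mathrm{EFA}\text{ proves that }h(n)\text{ is finite for all }n,$$
where EFA is elementary function arithmetic, and
$$\mu\text{ is derivable using true arithmetic on the indices}\iff h\text{ has elementary growth}.$$

We apply these criteria to concrete programs (Section 5), and prove their two directions (Sections 6 and 7). The same tools show that relative completeness needs a much weaker oracle than the usual proof suggests (Section 8). Our methods come from the theory of definable cuts, due to Solovay, Pudlák, Wilkie and Visser. We credit each borrowed argument where it is used.

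**Contributions.** Under the assumptions just described, we prove:

1. An exact characterization of derivability without any oracle (Theorem 4.2).
2. An exact characterization by growth rate when arithmetic on the indices is free. Each quantifier block of an invariant corresponds to one exponential in $h$, up to an additive term (Theorem 4.3).
3. For every consistent finite theory that defines arrays itself, a comeager set of completions over which the logic is relatively complete although no model is expressive. These completions occur in exactly the Turing degrees that compute the halting problem (Theorem 8.1). This refutes the converse of Cook's theorem for Hoare logic, even up to elementary equivalence (Corollary 8.4).

## 2 Matching Logic over Axiomatized Data

We use the first-order presentation of topmost matching logic from [20]. Fix a finite many-sorted signature $\Sigma$ with equality and with a constant of each sort. A *pattern* is a first-order formula with a distinguished variable $\square$ for the configuration. A configuration term $\pi$ used as a pattern abbreviates $\square=\pi$, and $\varphi(c)$ denotes $\varphi[c/\square]$. We allow $\square$ to be a tuple of variables; no proof below depends on the difference.

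We use standard theories of arithmetic [9]. The finite theory $\mathrm{PA}^-$ axiomatizes the non-negative parts of discretely ordered rings and has no induction. Its only non-universal axiom is $\forall x\forall y\exists z\,(x<y\to x+z=y)$. The theory $I\Delta_0$ adds induction for bounded formulae. The theory $I\Delta_0+\Omega_1$ adds the totality of $x^{\log x}$, a function we allow in bounds, and supports all polynomial-time operations on syntax. EFA is $I\Delta_0$ with the totality of $2^x$. We write $2_0(n)=n$ and $2_{k+1}(n)=2^{2_k(n)}$.

**Definition 2.1.** A theory $\Theta$, in a signature containing $\Sigma$, **has arrays for $\Sigma$** if there are formulae that define, provably in $\Theta$:

1. a set $N$ with $0,1,+,\times,<$ satisfying $I\Delta_0+\Omega_1$;
2. for each sort $s$ of $\Sigma$, a function $(a,i)\mapsto a[i]$ with values in $s$, where $a$ ranges over some sort and $i\in N$, such that
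$$\forall a\ \forall i\in N\ \forall x\ \exists b\ \bigl(b[i]=x\ \wedge\ \forall j<i\ \ b[j]=a[j]\bigr).\tag{1}$$

An array of tuples, or with entries of several sorts, is represented by a tuple of arrays.

This is a version of Pudlák's sequentiality [15]. Robinson's arithmetic $Q$, and hence $\mathrm{PA}^-$, defines an initial segment satisfying $I\Delta_0+\Omega_1$ [9, Section V.5]. So condition 1 requires no induction axioms in $\Theta$. We use two ways of obtaining arrays.

*Auxiliary arrays.* Let $\Gamma$ be any $\Sigma$-theory. The theory $\Gamma^{\mathrm{arr}}$ adds a new index sort with the axioms of $\mathrm{PA}^-$. For each sort of $\Sigma$ it also adds a new array sort, with a constant $\mathit{nil}$ and the axioms
$$\mathit{read}(\mathit{write}(a,i,x),i)=x,\qquad j\ne i\to \mathit{read}(\mathit{write}(a,i,x),j)=\mathit{read}(a,j).$$
The theory $\Gamma^{\mathbb N}$ further adds every true sentence of arithmetic, stated for the index sort. These sentences mention neither data nor arrays. Every model of $\Gamma$ expands to a model of $\Gamma^{\mathbb N}$, so neither extension constrains the data.

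*Native arrays.* Suppose that $\Gamma$ contains $\mathrm{PA}^-$ for one of its sorts, and says that each sort has an injection $\alpha$ into that sort. This is a finite axiomatic counterpart of the assumptions in [20]. Then $\Gamma$ itself has arrays for $\Sigma$. Indeed, Jeřábek [10] shows that $\mathrm{PA}^-$ defines a set $N$ satisfying $Q$ and a relation $\beta(y,i,w)$, read "$y$ is an entry of $w$ at $i$", with the following property. Any $w$ can be given a prescribed unique entry at any $i\in N$ without changing its entries below $i$. Shorten $N$ as above. Let $a[i]$ be the unique $x$ with $\beta(\alpha(x),i,a)$, or a fixed constant if there is no such unique $x$.

**Definition 2.2.** Let $\Theta$ have arrays. A **definable cut** of $\Theta$ is a parameter-free formula $J$ such that, provably in $\Theta$, the set $J\subseteq N$ contains $0$ and is closed downward and under successor.

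Definable cuts are a substitute for induction. Suppose that $P$ has only $i$ free, and that $\Theta$ proves $P(0)$ and $\forall i\in N\,(P(i)\to P(i+1))$. Then $\{i\in N:\forall j\le i\ P(j)\}$ is a definable cut on which $P$ holds. Finite intersections of definable cuts are definable cuts.

## 3 Specifying Bounded Reachability

A semantics $\mathcal S$ is a set of rules $\varphi_l\Rightarrow\varphi_r$ between patterns. Put
$$\mathit{step}(c,c')\equiv\bigvee_{\varphi_l\Rightarrow\varphi_r\in\mathcal S}\exists\,\mathrm{FV}(\varphi_l,\varphi_r)\ \bigl(\varphi_l(c)\wedge\varphi_r(c')\bigr),\qquad \mathit{stuck}(c)\equiv\neg\exists c'\,\mathit{step}(c,c').$$
A path is *complete* if it is finite and ends in a stuck configuration. A rule $\varphi\Rightarrow^\forall\varphi'$ is *valid* in a model if, for each valuation, every complete path starting in $\varphi$ contains a configuration in $\varphi'$.

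Until Section 8 we make the following assumptions.

> **Framework.**
> - $\Gamma$ is a finite $\Sigma$-theory.
> - $\mathcal S$ is a finite semantics over $\Sigma$ that is *weakly well-defined*: for each rule, $\Gamma$ proves $\varphi_l(c)\to\exists c'\,\varphi_r(c')$.
> - $\mu\equiv\varphi\Rightarrow^\forall\varphi'$ is a rule over $\Sigma$ whose free variables $\bar x$ do not occur in $\mathcal S$.

Weak well-definedness is automatic for reduction rules $l\wedge b\Rightarrow r$.

Take fresh constants $e_0,e_1,\dots$ for configurations and $\bar u$ for $\bar x$. A counterexample of length $n$ is described by
$$U_n=\{\varphi(e_n,\bar u),\ \mathit{stuck}(e_0)\}\ \cup\ \{\mathit{step}(e_{i+1},e_i):i<n\}\ \cup\ \{\neg\varphi'(e_i,\bar u):i\le n\}.$$
The index of a configuration is the number of steps that remain. The rule $\mu$ is valid in all models of $\Gamma$ iff every $\Gamma\cup U_n$ is inconsistent.

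We measure the cost of establishing this inconsistency by instantiation. Fix logically equivalent prenex forms of the members of $\Gamma$ and of $\varphi$, $\neg\varphi'$, $\mathit{step}$ and $\mathit{stuck}$. Add the finitely many equality axioms for $\Sigma$, and treat equality as an ordinary predicate. Let $q$ be the largest number of quantifier blocks in these formulae.

For each such formula $\theta(\bar z)\equiv Q_1y_1\cdots Q_my_m\,M(\bar z,\bar y)$, and each $p$ with $Q_p=\exists$, take a Skolem symbol $g_{\theta,p}$. An *instance* of $\theta(\bar s)$ is a formula $M(\bar s,t_1,\dots,t_m)$, recorded together with its terms. Here $t_p$ is any ground term if $Q_p=\forall$, and $t_p=g_{\theta,p}(\bar s,t_1,\dots,t_{p-1})$ if $Q_p=\exists$.

**Definition 3.1.** A **Herbrand refutation** of $\Gamma\cup U_n$ is a finite, propositionally unsatisfiable set of instances of its members and of the equality axioms. Let $h(n)$ be the least number of instances in one, or $\infty$ if there is none. We call $h$ **elementary** if there are $k$ and $C$ with $h(n)\le 2_k(n+C)$ for all $n$. The least such $k$ is $\mathrm{height}(\mu)$.

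By Herbrand's theorem, $\mu$ is valid in all models of $\Gamma$ iff $h(n)$ is finite for all $n$.

A refutation with $m$ instances can be assumed to have $2^{O(m)}$ symbols. To see this, replace the terms chosen for universal variables by distinct variables, apply a most general unifier of the atoms that originally coincided, and replace the remaining variables by constants. Consequently, if $\mathrm{height}(\mu)=k$, there are refutations with Gödel numbers at most $2_{k+4}(n+C)$ for some $C$.

Let $\mathit{Ref}(n,r)$ be the natural formalization of "$r$ codes a Herbrand refutation of $\Gamma\cup U_n$". It is a bounded formula, since a truth assignment to the atoms of $r$ has no more bits than $r$. For a finite theory $\Delta$, we similarly write $\mathit{Ref}_\Delta(r)$ for "$r$ codes a Herbrand refutation of $\Delta$".

## 4 Reachability Proof System

Figure 1 shows the proof system of [20], with side conditions proved from a theory $\Theta$. We call it $\mathrm{RL}(\Theta)$. Its patterns may use the whole signature of $\Theta$. In a sequent $\mathcal A\vdash_{\mathcal C}\nu$, the rules in $\mathcal A$ may be used at once and those in $\mathcal C$ only after a step. We say that $\mathrm{RL}(\Theta)$ *derives* $\mu$ if it derives $\emptyset\vdash_\emptyset\mu$.

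| Rule | Premises | Conclusion |
|---|---|---|
| Step | $\Theta$ proves $\varphi\to\bigvee_{\mathcal S}\exists\,\mathrm{FV}(\varphi_l)\,\varphi_l$ and, for each rule of $\mathcal S$, $\exists c\,(\varphi(c)\wedge\varphi_l(c))\wedge\varphi_r\to\varphi'$ | $\mathcal A\vdash_{\mathcal C}\varphi\Rightarrow^\forall\varphi'$ |
| Axiom | $\nu\in\mathcal A$ | $\mathcal A\vdash_{\mathcal C}\nu$ |
| Reflexivity | none | $\mathcal A\vdash_\emptyset\varphi\Rightarrow^\forall\varphi$ |
| Transitivity | $\mathcal A\vdash_{\mathcal C}\varphi_1\Rightarrow^\forall\varphi_2$ and $\mathcal A\cup\mathcal C\vdash_\emptyset\varphi_2\Rightarrow^\forall\varphi_3$ | $\mathcal A\vdash_{\mathcal C}\varphi_1\Rightarrow^\forall\varphi_3$ |
| Consequence | $\mathcal A\vdash_{\mathcal C}\psi\Rightarrow^\forall\psi'$, and $\Theta$ proves $\varphi\to\psi$ and $\psi'\to\varphi'$ | $\mathcal A\vdash_{\mathcal C}\varphi\Rightarrow^\forall\varphi'$ |
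| Case Analysis | $\mathcal A\vdash_{\mathcal C}\varphi_i\Rightarrow^\forall\varphi'$ for $i=1,2$ | $\mathcal A\vdash_{\mathcal C}\varphi_1\vee\varphi_2\Rightarrow^\forall\varphi'$ |
| Abstraction | $\mathcal A\vdash_{\mathcal C}\varphi\Rightarrow^\forall\varphi'$ and $X\cap\mathrm{FV}(\varphi')=\emptyset$ | $\mathcal A\vdash_{\mathcal C}\exists X\,\varphi\Rightarrow^\forall\varphi'$ |
| Circularity | $\mathcal A\vdash_{\mathcal C\cup\{\nu\}}\nu$ | $\mathcal A\vdash_{\mathcal C}\nu$ |

*Figure 1. The system $\mathrm{RL}(\Theta)$. In Step, the variables of $\mathcal S$ are fresh.*

Other presentations and implementations (see [20, 21]) use three further rules. *Framing* conjoins a formula without $\square$ to both sides of a rule. *Substitution* instantiates its free variables. *Set Circularity* infers $\mathcal A\vdash_{\mathcal C}\nu$, for $\nu$ in a finite set $\mathcal D$, from the sequents $\mathcal A\vdash_{\mathcal C\cup\mathcal D}\nu'$ for all $\nu'\in\mathcal D$. All our results hold with or without these rules.

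**Definition 4.1.** A **$\Theta$-invariant** for $\mu$ is a formula $I(c,\bar x)$ such that $\Theta$ proves

- (I1) $\varphi(c)\to I(c)$;
- (I2) $I(c)\wedge\neg\varphi'(c)\wedge\mathit{step}(c,c')\to I(c')$;
- (I3) $I(c)\wedge\neg\varphi'(c)\to\neg\mathit{stuck}(c)$.

Let $\mathrm{alt}(\mu)$ be the least number of quantifier blocks in a prenex $\Gamma^{\mathbb N}$-invariant for $\mu$.

The two main theorems assume only the Framework of Section 3.

**Theorem 4.2 (No oracle).** *$\mathrm{RL}(\Gamma^{\mathrm{arr}})$ derives $\mu$ iff EFA proves $\forall n\exists r\,\mathit{Ref}(n,r)$. If $\Gamma$ itself has arrays for $\Sigma$, the same equivalence holds for $\mathrm{RL}(\Gamma)$.*

**Theorem 4.3 (Oracle for the indices).** *$\mathrm{RL}(\Gamma^{\mathbb N})$ derives $\mu$ iff $h$ is elementary. In that case, for an absolute constant $\kappa$,*
$$\mathrm{height}(\mu)-\kappa\ \le\ \mathrm{alt}(\mu)\ \le\ \mathrm{height}(\mu)+q+\kappa .$$

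A derivation uses only finitely many axioms. So for an infinite $\Gamma$, such as the theory of an arbitrary configuration model, $\mu$ is derivable with auxiliary arrays iff some finite part of $\Gamma$ meets the corresponding criterion.

## 5 Verifying Programs

Our first example shows that a two-rule semantics can be valid and underivable, or can require arbitrarily complex invariants.

Let $\Gamma$ have one sort, with operations $0,s,+,\times,\exp$ and a predicate $P$. Its axioms are the recursion equations for $+$, $\times$ and $\exp(x)=2^x$, together with
$$s(x)\neq0,\qquad P(0),\qquad P(x)\to P(s(x)).$$
For terms $f$ and $g$, consider the non-deterministic loop and the specification
$$\langle0,x\rangle\Rightarrow\langle0,f(x)\rangle,\qquad\langle0,x\rangle\Rightarrow\langle1,g(x)\rangle,\qquad \mu\equiv\langle0,2\rangle\Rightarrow^\forall\exists y\,(\langle1,y\rangle\wedge P(y)).$$
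Every reachable value is a numeral, so $\mu$ is valid in every model of $\Gamma$. The members of $U_n$ have quantifier-free forms, which we use. The only complete path with $n+1$ steps ends with the value $v_n=g(f^n(2))$.

We claim that $h(n+1)\ge v_n$. Take fewer than $v_n$ instances and evaluate their terms in $\mathbb N$, interpreting the $e_i$ by that path. Some $w<v_n$ is not the value of $t$ in any instance $P(t)\to P(s(t))$. Interpreting $P$ as $\{0,\dots,w\}$ satisfies all the instances, so they are not a refutation.

Conversely, a refutation is obtained by running the program on unary numerals and then applying the axiom for $P$ a total of $v_n$ times. EFA verifies this construction in the first two cases below, where the values have elementary bounds. Theorems 4.2 and 4.3 therefore give:

| $f(x)$ | $g(x)$ | $v_n$ | Status of $\mu$ |
|---|---|---|---|
| $x\times x$ | $x$ | $2^{2^n}$ | derivable in $\mathrm{RL}(\Gamma^{\mathrm{arr}})$ |
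| $s(x)$ | $2_k(x)$ | $2_k(n+2)$ | derivable in $\mathrm{RL}(\Gamma^{\mathrm{arr}})$, but $\mathrm{alt}(\mu)\ge k-\kappa$ |
| $2^x$ | $x$ | $2_n(2)$ | not derivable, even in $\mathrm{RL}(\Gamma^{\mathbb N})$ |

The lower bound on $h$ is in the style of Parikh [14] and Statman [19].

Next, suppose that $\Sigma$ has only constants and relations, and that all the chosen prenex forms have prefix $\exists^*\forall^*$. Then $\Gamma\cup U_n$ has $O(n)$ constants and existential witnesses, and it suffices to instantiate over these. So $h$ is polynomially bounded whenever $\mu$ is valid in all models of $\Gamma$. By Theorem 4.3, $\mathrm{RL}(\Gamma^{\mathbb N})$ derives every such rule, with no countability or expressiveness assumption on the data.

Finally, consider *counter programs* over $\mathrm{PA}^-$. Configurations are tuples of numbers. Rules have the form $\langle\bar y\rangle\wedge b(\bar y)\Rightarrow\langle\bar p(\bar y)\rangle$, where $b$ is quantifier-free and $\bar p$ are polynomials. The pattern $\varphi$ is a tuple of numerals, and $\varphi'$ is a quantifier-free condition on the configuration alone.

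**Corollary 5.1.** *For a counter program, $\mathrm{RL}(\mathrm{PA}^-)$ derives $\mu$ iff EFA proves that $\mu$ is valid in $\mathbb N$.*

*Proof.* The theory $\mathrm{PA}^-$ has native arrays, and $U_n$ can be taken quantifier-free. By Theorem 4.2 it suffices to show, in EFA, that $\mathrm{PA}^-\cup U_n$ has a Herbrand refutation iff $\mathbb N$ has no counterexample of length $n$.

Given a counterexample, evaluate the $e_i$ by it, and evaluate the one Skolem symbol as truncated subtraction. This evaluation is elementary and satisfies every instance, so there is no refutation.

Suppose there is no counterexample. At most $2^{O(n)}$ configurations are reachable within $n$ steps, and their entries are at most $2^{2^{O(n)}}$. Take the instances that compute the guards, the updates and $\varphi'$ on the corresponding numerals. Add the equality instances that transfer the results to the $e_i$. Together with $U_n$, these propositionally imply, for $i=n,\dots,0$ in turn, that $e_i$ equals a configuration reachable in $n-i$ steps while avoiding $\varphi'$. For $i=0$ no such configuration is stuck, which contradicts $\mathit{stuck}(e_0)$. ∎

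Thus, for counter programs over the induction-free axioms $\mathrm{PA}^-$, the proof system has exactly the strength of EFA.

## 6 Soundness

This section proves the left-to-right directions of Theorems 4.2 and 4.3, which are quantitative forms of soundness. We turn a derivation into an invariant, unroll the invariant into bounded proofs, and remove the arrays from those proofs.

### 6.1 Derivations, Cuts and Invariants

In a theory with arrays, define
$$\begin{aligned}\mathit{Run}(a,n)&\equiv\mathit{stuck}(a[0])\wedge\forall j<n\ \mathit{step}(a[j+1],a[j]),\\ \mathit{Fail}(n)&\equiv\exists a\,\exists\bar x\ \bigl(\mathit{Run}(a,n)\wedge\varphi(a[n])\wedge\forall j\le n\ \neg\varphi'(a[j])\bigr).\end{aligned}$$

**Proposition 6.1.** *Let $\Theta$ have arrays for $\Sigma$ and prove that $\mathcal S$ is weakly well-defined. The following are equivalent:*

1. *$\mathrm{RL}(\Theta)$ derives $\mu$;*
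2. *$\Theta$ proves $\forall n\in J\ \neg\mathit{Fail}(n)$ for some definable cut $J$;*
3. *$\mu$ has a $\Theta$-invariant.*

*Proof.* (1)⇒(2) is the case $\mathcal A=\mathcal C=\emptyset$ of Lemma 6.2 below.

(2)⇒(3). Restrict the *coreach* predicate of [20] to lengths in $J$:
$$I(c,\bar x)\equiv\forall a\ \forall n\in J\ \bigl(\mathit{Run}(a,n)\wedge a[n]=c\to\exists j\le n\ \varphi'(a[j])\bigr).\tag{2}$$
Condition (I1) is the hypothesis. For (I3), if $c$ is stuck, take $n=0$ and an array with $a[0]=c$.

For (I2), assume its antecedent, and let $\mathit{Run}(a,n)$ with $n\in J$ and $a[n]=c'$. By (1) there is $b$ that agrees with $a$ up to $n$ and has $b[n+1]=c$. Then $\mathit{Run}(b,n+1)$ and $n+1\in J$, so $\varphi'(b[j])$ holds for some $j\le n+1$. Since $\neg\varphi'(c)$, we have $j\le n$, and hence $\varphi'(a[j])$.

(3)⇒(1). Let $\psi\equiv I\wedge\neg\varphi'$ and $\nu\equiv\psi\Rightarrow^\forall\varphi'$. By (I3) and (I2), Step gives $\emptyset\vdash_{\{\nu\}}\psi\Rightarrow^\forall I$. Since $I\to\psi\vee\varphi'$, the rules Consequence, Case Analysis, Axiom and Reflexivity give $\{\nu\}\vdash_\emptyset I\Rightarrow^\forall\varphi'$. Transitivity and Circularity now derive $\nu$. By (I1) we have $\varphi\to\psi\vee\varphi'$, so $\mu$ follows by Consequence, Case Analysis and Reflexivity. ∎

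For the remaining implication we carry out the soundness proof of [20] inside $\Theta$, passing to a shorter cut wherever that proof uses induction. For a rule $\nu\equiv\psi\Rightarrow^\forall\psi'$ with free variables $\bar y$, let
$$H^*_\nu(a,i)\equiv\forall\bar y\,\bigl(\psi(a[i])\to\exists j\le i\ \psi'(a[j])\bigr),$$
and let $H^+_\nu$ be the same formula with $j<i$. A finite set of rules as subscript denotes a conjunction. Put
$$\mathit{Hyp}_{\mathcal A,\mathcal C}(a,i)\equiv\mathit{Run}(a,i)\wedge\forall j\le i\ H^+_{\mathcal A}(a,j)\wedge\forall j<i\ H^+_{\mathcal C}(a,j).$$
If this formula holds at $i$, it holds at every $j\le i$.

**Lemma 6.2.** *If $\mathcal A\vdash_{\mathcal C}\nu$ is derivable, with $\mathcal A$ and $\mathcal C$ finite, then for some definable cut $J$ the theory $\Theta$ proves*
$$\forall a\ \forall i\in J\ \bigl(\mathit{Hyp}_{\mathcal A,\mathcal C}(a,i)\to H^\delta_\nu(a,i)\bigr),$$
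*where $\delta$ is $*$ if $\mathcal C$ is empty and $+$ otherwise.*

*Proof.* We use induction on the derivation. Let $J$ be the intersection of the cuts obtained for the premises, or $N$ if there are none. Except in the last case, $J$ also works for the conclusion. Assume $i\in J$ and $\mathit{Hyp}_{\mathcal A,\mathcal C}(a,i)$.

**Step.** Suppose that $a[i]$ satisfies the left-hand side. By the first premise and weak well-definedness it has a successor, so $i\ne0$. Hence $\mathit{step}(a[i],a[i-1])$. Apply the second premise to the semantic rule and valuation witnessing this step. It shows that $a[i-1]$ satisfies the right-hand side.

**Axiom, Reflexivity.** The conclusion of Axiom is part of the hypothesis. For Reflexivity take $j=i$.

**Transitivity.** Suppose $\varphi_1(a[i])$. The first premise gives $j\le i$ with $\varphi_2(a[j])$, and $j<i$ if $\mathcal C$ is non-empty. In either case $\mathit{Hyp}_{\mathcal A\cup\mathcal C,\emptyset}(a,j)$ holds and $j\in J$. The second premise gives $j'\le j$ with $\varphi_3(a[j'])$.

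**Consequence, Case Analysis, Abstraction, Framing, Substitution.** At fixed $a$ and $i$, the formula $H^\delta$ for the conclusion follows in first-order logic from the side conditions and the formulae $H^\delta$ for the premises.

**Circularity, Set Circularity.** The former is the case $\mathcal D=\{\nu\}$ of the latter. Let
$$P(i)\equiv\forall a\,\bigl(\mathit{Hyp}_{\mathcal A,\mathcal C}(a,i)\to H^+_{\mathcal D}(a,i)\bigr).$$
Suppose that $i\in J$ and that $P(j)$ holds for all $j<i$. Then $\mathit{Hyp}_{\mathcal A,\mathcal C}(a,i)$ implies $\mathit{Hyp}_{\mathcal A,\mathcal C\cup\mathcal D}(a,i)$, so the premises give $P(i)$. Therefore $\{i\in J:\forall j\le i\ P(j)\}$ is a definable cut, and it works for the conclusion. ∎

### 6.2 Unrolling an Invariant

We use two published facts about eliminating the cut rule from the first-order sequent calculus.

- For each fixed bound on the logical depth of cut formulae, EFA proves that every proof obeying the bound can be made cut-free [9, Section V.5].
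- There is an absolute constant $\kappa_0$ with the following property. A proof with $s$ symbols, whose cut formulae are prenex with at most $d$ blocks, can be replaced by a cut-free proof with at most $2_{d+\kappa_0}(s)$ inferences [3].

The next lemma turns an invariant into bounded proofs.

**Lemma 6.3.** *Let $\Theta_0$ be a finite theory, and let $\mu$ have a prenex $\Theta_0$-invariant $I$ with $d$ blocks. Then EFA proves that every $\Theta_0\cup U_n$ has a Herbrand refutation. Moreover, for some $C$ there are such refutations with at most $2_{d+\kappa_0+1}(n+C)$ instances.*

*Proof.* Write $\theta^\circ$ for the universal Skolem form of $\theta$. Let $\Xi$ consist of the Skolem forms of $\Theta_0$ and the equality axioms for its signature. A Skolem form implies the original formula. So (I1)–(I3) yield proofs of the three first-order sequents
$$\begin{gathered}\Xi,\ \varphi^\circ(c)\ \longrightarrow\ I(c),\\ \Xi,\ I(c),\ (\neg\varphi')^\circ(c),\ \mathit{step}^\circ(c,c')\ \longrightarrow\ I(c'),\\ \Xi,\ I(c),\ (\neg\varphi')^\circ(c),\ \mathit{stuck}^\circ(c)\ \longrightarrow\ \bot .\end{gathered}$$
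Fix cut-free proofs of these, independently of $n$.

Substitute the constants $e_i$ and $\bar u$. Join one copy of the first proof, $n$ copies of the second and one of the third by cuts on $I(e_n,\bar u),\dots,I(e_0,\bar u)$. This refutes the Skolem form of $\Theta_0\cup U_n$ with polynomially many symbols, and EFA verifies the construction.

Now eliminate the cuts. In a cut-free refutation of universal sentences, the quantifier-free instances used are propositionally unsatisfiable. Replacing their free variables by constants gives a Herbrand refutation. The two facts above give the two claims. ∎

### 6.3 Eliminating the Arrays

The next lemma shows that arrays and arithmetical facts about their indices do not substantially shorten Herbrand refutations. The values of the indices may be enormous, but they never have to be written down.

**Lemma 6.4.** *Let $\Lambda$ be a finite set of true arithmetical sentences about the index sort. A Herbrand refutation $R$ of $\Gamma^{\mathrm{arr}}\cup\Lambda\cup U_n$ yields one of $\Gamma\cup U_n$ whose size is polynomial in that of $R$. For $\Lambda=\emptyset$, EFA proves this.*

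*Proof.* Index terms contain only index symbols. Interpret the Skolem symbols of $\mathrm{PA}^-\cup\Lambda$ by choosing witnesses in $\mathbb N$, so that each ground index term $i$ has a value $|i|$. Let $V$ be the finite set of values of index terms in $R$.

We translate each ground data term $t$ into a term $t^*$ without arrays or indices, and each ground array term $a$ into a function $a^*$ from $V$ to such terms:

- $\mathit{nil}^*$ is constant, with value a fixed constant of the appropriate sort;
- $\mathit{write}(a,i,t)^*$ is $a^*$ with its value at $|i|$ replaced by $t^*$;
- $\mathit{read}(a,i)^*=a^*(|i|)$;
- $f(t_1,\dots,t_m)^*=f(t_1^*,\dots,t_m^*)$ for every other symbol with a data result.

No data term becomes longer. Translate data atoms argumentwise and index atoms to their truth values. Translate an array equation $a=b$ to $\bigwedge_{v\in V}a^*(v)=b^*(v)$.

Instances of $\Gamma\cup U_n$ and of the equality axioms for $\Sigma$ translate to instances of the same formulae. Let $R'$ consist of these translations, together with all instances of reflexivity, symmetry and transitivity over the default constants and the terms $t^*$ with $t$ in $R$. Its size is polynomial.

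Every other member of $R$ translates to a propositional consequence of $R'$:

- Instances concerning only indices become true.
- The read/write axioms become true or reduce to equations $t=t$.
- Congruence for $\mathit{read}$ and $\mathit{write}$ becomes a tautology.
- Reflexivity, symmetry and transitivity for arrays follow componentwise.

A truth assignment satisfying $R'$ would thus induce one satisfying $R$. So $R'$ is a refutation.

When $\Lambda=\emptyset$, index terms are evaluated using only $+$, $\times$ and truncated subtraction. The whole construction is then elementary, and its verification uses only bounded induction. ∎

We can now prove the left-to-right directions.

Suppose that $\mathrm{RL}(\Gamma^{\mathrm{arr}})$ derives $\mu$. Proposition 6.1 gives an invariant, and Lemmas 6.3 and 6.4 show that EFA proves $\forall n\exists r\,\mathit{Ref}(n,r)$. With native arrays, Lemma 6.3 applies to $\Theta_0=\Gamma$ directly.

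Suppose that $\mathrm{RL}(\Gamma^{\mathbb N})$ derives $\mu$, and take an invariant with $\mathrm{alt}(\mu)$ blocks. Its three conditions follow from $\Gamma^{\mathrm{arr}}\cup\Lambda$ for some finite $\Lambda$. Apply Lemma 6.3, the unification bound of Section 3, and Lemma 6.4. The last two steps cost a fixed number of exponentials. Hence $h$ is elementary and $\mathrm{height}(\mu)\le\mathrm{alt}(\mu)+\kappa$.

## 7 Completeness

This section proves the right-to-left directions. The idea is to let the invariant rely on the bounded proofs themselves.

A theory with arrays can check that a coded Herbrand refutation excludes a coded counterexample, provided the code of the refutation lies in a suitable definable cut $K$. We then find a shorter cut $J$ such that, for $n\in J$, the refutation for length $n$ lies in $K$. This is possible when the refutations grow at most like a tower of fixed height. No counterexample then has its length in $J$, and Proposition 6.1 gives a derivation.

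### 7.1 Evaluating Herbrand Refutations

The following lemma adapts Pudlák's proof of Herbrand consistency on a cut [15] to coded execution paths.

**Lemma 7.1.** *Let $\Theta$ have arrays for $\Sigma$.*

1. *There is a definable cut $K$ of $\Theta$ such that $\Theta\cup\Gamma$ proves*
$$\forall n\in N\ \forall r\in K\ \bigl(\mathit{Ref}(n,r)\to\neg\mathit{Fail}(n)\bigr).$$
2. *From a finite $\Sigma$-theory $\Delta$ one can compute a definable cut $K$ of $\Theta$ such that $\Theta\cup\Delta$ proves $\forall r\in K\ \neg\mathit{Ref}_\Delta(r)$.*

*Proof.* We prove the first claim, reasoning in $\Theta$. Let $r$ code a finite set of instances. List its distinct terms and subterms as $t_0,\dots,t_{m-1}$, with subterms first. List its distinct atoms as $A_0,\dots,A_{l-1}$. These lists are available in $N$, and $m$ and $l$ are at most the binary length of $r$.

Given $a$ and $\bar x$, say that an array $b$ *evaluates $r$ below $p$* if the following hold for every $i<p$.

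- If $t_i$ is $e_j$, then $b[i]=a[j]$. If it is $u_j$, then $b[i]=x_j$.
- If $t_i$ is $f(t_{i_1},\dots,t_{i_k})$ with $f\in\Sigma$, then $b[i]=f(b[i_1],\dots,b[i_k])$.
- If $t_i$ is $g(t_{i_1},\dots,t_{i_k})$, where $g$ is the Skolem symbol for the subformula $\exists y\,\chi(\bar z,y)$, then
$$\exists y\,\chi(b[i_1],\dots,b[i_k],y)\ \to\ \chi(b[i_1],\dots,b[i_k],b[i]).$$

There are finitely many symbols $f$ and $g$, so this is a single first-order formula.

Let $P_1(p)$ say that, for all $r,a,\bar x$ with $p\le m$, some $b$ evaluates $r$ below $p$. Then $P_1(0)$ holds. Also $P_1(p)$ implies $P_1(p+1)$: a suitable value for $t_p$ exists, and (1) stores it without changing earlier entries.

Let $P_2(p)$ say that, for all $r,b$ with $p\le l$, some $v<2^p$ records the truth values of the first $p$ atoms. That is, if $i<p$ and $A_i$ is $R(t_{i_1},\dots,t_{i_k})$, then bit $i$ of $v$ is $1$ iff $R(b[i_1],\dots,b[i_k])$. This is again a finite case distinction. We have $P_2(0)$, and $P_2(p)$ implies $P_2(p+1)$ by choosing between $v$ and $v+2^p$. These powers exist because $l$ is at most the length of $r$.

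Thus $K=\{p\in N:\forall p'\le p\ (P_1(p')\wedge P_2(p'))\}$ is a definable cut.

Now assume $\Gamma$, $r\in K$ and $\mathit{Ref}(n,r)$, and suppose that $a,\bar x$ witness $\mathit{Fail}(n)$. Since $m,l\in K$, there are an evaluation $b$ of all the terms and a corresponding assignment $v$ to all the atoms.

Consider an instance in $r$ of $\theta(\bar s)$. The formula $\theta$ holds at the values of $\bar s$, either because it is an axiom or because $a,\bar x$ is a counterexample. Remove its quantifiers from left to right, substituting the values of the instance's terms. Truth is preserved at universal quantifiers by instantiation, and at existential ones by the third clause above. So the matrix is true at these values. By the second clause and the choice of $v$, the assignment $v$ satisfies the instance.

This argument has a fixed finite length for each of the finitely many formulae $\theta$, so it uses no induction. Hence $v$ satisfies every instance in $r$, contradicting $\mathit{Ref}(n,r)$.

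For the second claim, use $\Delta$ in place of $\Gamma$ and omit $U_n$, $a$ and $\bar x$. ∎

### 7.2 Shortening Cuts

The next lemma is Solovay's shortening construction (see [9, 16]).

**Lemma 7.2.** *For every definable cut $K$ and every $k$, there is a definable cut $K_k$ such that, provably, $x\in K_k$ implies that $2_k(x)$ exists and lies in $K$.*

*Proof.* Let $K_0=K$ and
$$K_{k+1}(x)\equiv x\in N\ \wedge\ \exists z\,(z=2^x)\ \wedge\ \forall y\forall z\,\bigl(z=2^x\wedge K_k(y)\to K_k(y+z)\bigr).\tag{3}$$
This set contains $0$ because $K_k$ is closed under successor. It is closed under successor because $2^{x+1}=2^x+2^x$. It is closed downward because $K_k$ is, and because $I\Delta_0$ proves that smaller powers of two exist. Taking $y=0$ shows that $x\in K_{k+1}$ implies $2^x\in K_k$. ∎

The following compactness argument is Wilkie's [24]. It shows that a proof in EFA uses only a fixed number of exponentials.

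**Lemma 7.3.** *Let $\delta$ be bounded. If EFA proves $\forall n\exists r\,\delta(n,r)$, then for some $k$ the theory $I\Delta_0+\Omega_1$ proves*
$$\forall n\ \bigl(2_k(n)\text{ exists}\to\exists r\le2_k(n)\ \delta(n,r)\bigr).$$

*Proof.* Suppose not. An element that violates the statement for $k$ also violates it for every smaller $k$. By compactness, some model of $I\Delta_0+\Omega_1$ has an element $n$ that violates it for all $k$. The elements lying below some $2_k(n)$ form an initial segment closed under exponentiation, and hence a model of EFA. Bounded formulae are absolute for initial segments, so this model has no $r$ with $\delta(n,r)$. This is a contradiction. ∎

### 7.3 Completeness

*Proof of Theorem 4.2, right to left.* Let $\Theta$ be $\Gamma^{\mathrm{arr}}$, or $\Gamma$ in the native case. Take $K$ from Lemma 7.1, and take $k$ from Lemma 7.3 applied to $\mathit{Ref}$.

Reason in $\Theta$, and let $n\in K_k$. Then $2_k(n)$ exists and lies in $K$. So some $r\le 2_k(n)$ satisfies $\mathit{Ref}(n,r)$. Since $r\in K$, we obtain $\neg\mathit{Fail}(n)$. By Proposition 6.1, $\mathrm{RL}(\Theta)$ derives $\mu$. ∎

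*Proof of Theorem 4.3, right to left.* In $\Gamma^{\mathbb N}$ we may take $N$ to be the whole index sort. Let $k=\mathrm{height}(\mu)$. By Section 3, for some $C$ the sentence
$$\forall n\ \exists r\le 2_{k+4}(n+C)\ \mathit{Ref}(n,r)$$
is true, so it belongs to $\Gamma^{\mathbb N}$. Let $J=K_{k+4}$. If $n\in J$, then $n+C\in J$, so some refutation for length $n$ lies in $K$. Hence $\neg\mathit{Fail}(n)$, and Proposition 6.1 gives a derivation with the invariant (2).

It remains to count quantifier blocks. The formula $K$ is built from subformulae with at most $q$ blocks and from fixed arithmetical formulae. The construction uses Boolean connectives and a fixed number of nested quantifier blocks. So $K$ is logically equivalent to a $\Pi_d$ formula with $d=q+O(1)$. We may take $d$ to exceed the complexity of $z=2^x$.

If $K_j$ is $\Pi_{d+j}$, then (3) is $\Pi_{d+j+1}$. Formula (2) adds a fixed number of blocks. Thus $\mathrm{alt}(\mu)\le k+q+\kappa$. ∎

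## 8 Relative Completeness without Expressiveness

We return to Cook's setting, where $\Theta$ is the complete theory of a model, and ask how strong this oracle has to be.

Let $B$ be a consistent finite $\Sigma$-theory that has arrays for its own signature $\Sigma$, for example $\mathrm{PA}^-$. Let $\Theta$ be a completion of $B$. The existence of a counterexample of a given length is expressed by a sentence, so all models of $\Theta$ validate the same rules.

Call $\Theta$ *adequate* if $\mathrm{RL}(\Theta)$ derives all these rules, for every finite semantics that is weakly well-defined in $\Theta$, with configurations ranging over any tuple of sorts. This is relative completeness over the models of $\Theta$. Call a model *expressive* if the reachability relation of every such semantics is definable in it without parameters.

An expressive model defines the standard part of $N$, by iterating the successor. Its theory therefore decides every sentence of arithmetic. Adequacy needs much less. We give the set of completions of $B$ its usual Stone topology.

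**Theorem 8.1.** *Let $B$ be as above.*

1. *The completions of $B$ that are adequate and have no expressive model form a comeager set.*
2. *Every adequate completion computes the halting problem.*
3. *Every Turing degree that computes the halting problem contains an adequate completion with no expressive model.*

We need two lemmas, which say that a finite consistent extension of $B$ can always be extended to meet one more requirement. In both, $\Delta\supseteq B$ is finite and consistent, and prenex forms are chosen by a fixed algorithm. The first is a form of Visser's small-is-very-small principle [23]. We include his Rosser-style argument.

**Lemma 8.2.** *From $\Delta$ and a formula $E(n)$ one can compute a definable cut $J$ of $B$ such that either $\Delta+\forall n\in J\,\neg E(n)$ is consistent, or $\Delta+E(\overline m)$ is consistent for some numeral $\overline m$.*

*Proof.* By the diagonal lemma, choose a sentence $R$ such that $B$ proves
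$$R\ \leftrightarrow\ \exists n\in N\,\bigl(E(n)\wedge\forall r\le n\ \neg\mathit{Ref}_{\Delta+\neg R}(r)\bigr).$$
Let $J$ be the cut given by Lemma 7.1(2) for $\Delta+\neg R$. Suppose that both alternatives fail.

Then $\Delta$ proves that $E$ has a witness in $J$. In $\Delta+\neg R$, no refutation lies in $J$, so that witness makes $R$ true. Thus $\Delta+\neg R$ is inconsistent, and it has a Herbrand refutation with some standard code $r$.

Now $\Delta$ proves both $R$ and $\mathit{Ref}_{\Delta+\neg R}(\overline r)$. Hence it proves $\bigvee_{m<r}E(\overline m)$. But it refutes every $E(\overline m)$, which contradicts its consistency. ∎

**Lemma 8.3.** *From $\Delta$ and a formula $\theta(x)$ one can compute, using the halting problem, a sentence $\sigma$ consistent with $\Delta$ such that $\theta$ does not define the standard part of $N$ in any model of $\Delta+\sigma$.*

*Proof.* Choose $G$ such that $B$ proves $G\leftrightarrow\neg\exists r\in N\,(\theta(r)\wedge\mathit{Ref}_{\Delta+\neg G}(r))$.

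If $\Delta+\neg G$ is inconsistent, it has a refutation with a standard code $r$. Then $\Delta$ proves $G$, and hence $\neg\theta(\overline r)$. Take $\sigma$ to be *true*.

Otherwise take $\sigma=\neg G$. In a model of $\Delta+\neg G$, some element of $\theta$ codes a refutation of this consistent theory. That element is nonstandard. ∎

*Proof of Theorem 8.1.*

(1) Say that a completion *settles* $E$ if it contains some $E(\overline m)$, or contains $\forall n\in J\,\neg E(n)$ for some definable cut $J$ of $B$. By Lemma 8.2 this is a dense open condition.

A completion that settles every formula is adequate. Indeed, if $\mu$ is valid, no $\mathit{Fail}(\overline m)$ can hold, since its witness would give an actual counterexample. So $\neg\mathit{Fail}$ holds on a definable cut, and Proposition 6.1 applies.

By Lemma 8.3, each $\theta$ fails to define the standard part of $N$ throughout a dense open set of completions. The intersection of these countably many dense open sets is comeager.

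(2) For a machine $e$, let $T_e(n)$ be a bounded formula that has a witness in $\mathbb N$ iff $e$ halts. Consider the semantics
$$\langle n\rangle\wedge n\in N\wedge\neg T_e(n)\ \Rightarrow\ \langle n+1\rangle.$$
The rule $\langle0\rangle\Rightarrow^\forall\mathit{false}$ is valid iff $e$ does not halt. If $\Theta$ is adequate, validity coincides with derivability, which is recursively enumerable in $\Theta$. So both the halting set and its complement are enumerable in $\Theta$, and $\Theta$ computes it.

(3) Let $D\subseteq\mathbb N$ compute the halting problem. Starting from $B$, build a chain of finite consistent theories. At stage $s$, do the following.

- Settle the $s$-th formula. The halting problem decides whether the first alternative of Lemma 8.2 holds. If it does not, search for the least $m$ satisfying the second.
- Add the sentence of Lemma 8.3 for the $s$-th formula.
- Find the first sentence independent of the current theory, which exists by the Gödel–Rosser theorem. Add it if $s\in D$, and add its negation otherwise.

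The union axiomatizes a completion $\Theta$, which is computable from $D$. As in (1), it is adequate and has no expressive model. By (2), $\Theta$ computes the halting problem. It can therefore repeat the construction and read off whether $s\in D$ at each stage. So $\Theta$ and $D$ are Turing equivalent. ∎

Cook's theorem says that Hoare logic is complete over every structure in which the strongest postconditions of while-programs are definable. We obtain a strong failure of its converse.

**Corollary 8.4.** *There is a model $\mathcal T$ of $\mathrm{PA}^-$ over which Hoare logic for while-programs is relatively complete and whose theory is Turing equivalent to the halting problem. No structure elementarily equivalent to $\mathcal T$ is expressive in Cook's sense. The same holds with any consistent finite extension of $\mathrm{PA}^-$ in its language, such as $I\Sigma_k$ for $k\ge1$.*

*Proof.* Let $\mathcal T$ be a model of the completion given by Theorem 8.1(3) in the degree of the halting problem.

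A while-program defines a finite semantics on tuples consisting of a program label and the values of its variables. A valid Hoare triple becomes a valid all-path rule, which has an invariant by adequacy and Proposition 6.1. Fixing the label in this invariant gives an assertion at each program point, and every assignment and test respects these assertions. The Hoare derivation follows by induction on the program.

In any model of $\mathrm{PA}^-$, the program `y := 0; while y ≠ x do y := y+1` terminates exactly on standard $x$. If its strongest postcondition were definable in a structure elementarily equivalent to $\mathcal T$, the theory of $\mathcal T$ would decide true arithmetic. The halting problem does not. ∎

## 9 Related Work

Cook [4] introduced relative completeness and expressiveness. Bergstra and Tucker [1] showed that expressiveness is not necessary for completeness, using nonstandard models of true arithmetic. Those models are elementarily equivalent to an expressive one. Rodríguez-Artalejo [17] studied the connection further, and identified a class of structures in which inexpressiveness does imply incompleteness. We know of no earlier complete structure that is not elementarily equivalent to an expressive one. Bergstra and Tucker also proved that true arithmetic is the only extension of Peano arithmetic with a complete Hoare logic. Corollary 8.4 shows that the corresponding statement is false for every $I\Sigma_k$.

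There are several earlier descriptions of provability without an oracle. Csirmaz [5] characterizes the invariant method by nonstandard runs. Bergstra and Tucker [2] analyze Hoare logic over Peano arithmetic, whose axioms already include full induction. Leivant [11] shows that Hoare logic proves the same assertions as second-order logic with first-order comprehension. Theorems 4.2 and 4.3 instead characterize derivability by the proofs of bounded instances, and the latter also determines the quantifier complexity of invariants up to an additive term.

Eberhard and Hetzl [6] generalize Herbrand proofs of instances in order to search for inductive proofs. Feldman et al. [7] study bounded instantiation for checking a given invariant, and Frenkel et al. [8] study proof rules that simplify invariants. Murali et al. [13] obtain completeness for verification under a first-order semantics. Our question is when any invariant exists.

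The closest technical precedents are in proof theory. Wilkie's theorem [24] says that the $\Pi_1$ sentences provable in EFA are those that hold on a definable cut in weak arithmetic. Corollary 5.1 is its counterpart for programs. Friedman's characterization of interpretability between finite sequential theories (see [22]) similarly combines EFA with cut-free consistency. Definable cuts are a standard source of lower bounds for cut elimination [16], and Ostrin and Wainer [25] obtain elementary strength from a restricted form of induction. Lemmas 7.2, 7.3 and 8.2 are known, and Lemma 7.1 adapts a known argument. Visser [23] also constructs sequential models in which the definable cuts intersect in the standard numbers. What we add are the equivalences for arbitrary finitely axiomatized data and non-deterministic semantics, the matching bounds on invariants, and the consequences for oracles.

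**Language-independent proof systems.** The system studied here is that of [20], with the practical extensions used in [21]. Moore, Peña and Roşu [12] and Rusu and Nowak [18] give coinductive formulations in which specifications are arbitrary sets or predicates of the metatheory. The completeness results in this line of work delegate the side conditions to an oracle or to that metatheory.

## 10 Conclusion and Future Work

For finitely axiomatized data and a finite, weakly well-defined, unconditional semantics, all-path reachability logic with arrays derives a property exactly when EFA proves that all its bounded instances have Herbrand refutations. With true arithmetic on the indices, only the growth rate of those refutations matters, and each quantifier block in an invariant is worth one exponential. Framing, Substitution and Set Circularity do not change this boundary. In Cook's setting, relative completeness can hold with an oracle no stronger than the halting problem, over suitable nonstandard models.

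These results concern the existence of derivations. The invariants we construct are arithmetical encodings, and we give no bound on the length of the first-order proofs of their side conditions.

Without arrays, Lemma 6.3 still shows that elementary growth is necessary for an invariant, but our proof of sufficiency does not apply. It remains open which condition on bounded proofs characterizes invariants in the original signature, or invariants built from the conjunctive patterns used in current implementations.
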